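\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\ErrI}{\mathrm{Err}_{\mathrm{I}}}
\newcommand{\ErrII}{\mathrm{Err}_{\mathrm{II}}}
\newcommand{\qm}{q_{\min}}
\newcommand{\eps}{\varepsilon}

\title{Stop at a Mistake: A Short Proof of Error Control\\ for Selective Strong Verification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reasoning system that screens its outputs with a cheap, noisy verifier must decide when to pay for a reliable one. \emph{Selective Strong Verification} (SSV), due to Kiyani, Noorani, Pappas and Hassani, makes this decision with two adaptive thresholds. Their main theorem bounds its rates of incorrect acceptance and rejection on an arbitrary stream. We give a short, elementary proof by stopping one \emph{exponential potential} at a mistake. The proof needs neither Freedman's inequality nor a bound on the range of the thresholds, and it gives a strictly smaller slack. Like the original proof, it treats the numbers of correct and incorrect responses as nonrandom. We show that this condition cannot simply be dropped: the original bound can fail when the stream steers these numbers in reaction to the algorithm. For such streams, the same potential gives error control with an iterated-logarithm correction.
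\end{abstract}

\section{Introduction}

Language models produce candidate answers much faster than those answers can be checked with care. A weak verifier, such as a reward model, can score them all but makes mistakes. A strong verifier, such as an expert, is reliable but can inspect only a few.

Kiyani, Noorani, Pappas and Hassani~\cite{ssv} combine the two in the SSV algorithm. Their main result~\cite[Theorem~5.1]{ssv} says that both of its error rates stay below their targets, up to an explicit slack, however poor the weak verifier is.

The algorithm is much simpler than its analysis. That analysis introduces auxiliary error rates and their importance-weighted estimates, telescopes the updates, and confines the thresholds to an interval. It then bounds the increments and conditional variance of the estimation error in order to invoke Freedman's inequality. This raises a question:

\begin{center}
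\emph{Does the guarantee, constants included, follow from looking at one round of the algorithm?}
\end{center}

It does. After recalling the setting in Section~\ref{sec:setting}, we make two contributions.

(1) In Section~\ref{sec:main}, we recover the theorem with a smaller slack. The proof, in Appendix~\ref{app:proofs}, uses only a second-order Taylor bound and Markov's inequality.

(2) In Section~\ref{sec:adaptive}, we consider streams for which the number of incorrect responses depends on the algorithm's own coins. The model of~\cite{ssv} allows these streams, but its proof does not cover them. We show that the original bound is false in that generality, and we prove a corrected one. The proof in (1) does not depend on this part.

\section{Related Works}

\textbf{Online calibration and selective verification.}
The closest work is~\cite{ssv}, which is the source of the model, the algorithm and the theorem. Telescoping a threshold update to control errors comes from adaptive conformal inference and quantile tracking~\cite{gibbs,pid}. So does the observation that errors cease once the threshold passes the largest possible score. Zhao et al.~\cite{zhao} use importance-weighted updates for quantile tracking with intermittent labels. More recently, Kiyani et al.~\cite{sds} gave a bound of the same shape as in~\cite{ssv} for a one-threshold algorithm, and Hajihashemi and Shen~\cite{omvv} extended the guarantee to a pool of weak verifiers. We know of no earlier simplification of the proof.

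\textbf{Exponential potentials and optional stopping.}
Our tools are classical. Stopping a nonnegative supermartingale goes back to Ville~\cite{ville}. It underlies Freedman's inequality~\cite{freedman} and Hajek's drift analysis~\cite{hajek}, and Howard et al.~\cite{chernoff} develop it into a general theory of line-crossing bounds. Direct exponential-moment bounds for importance-weighted estimates are familiar from adversarial bandits~\cite{auer}. Section~\ref{sec:adaptive} uses the standard union bound over geometric epochs~\cite{stitching}, and the fact that optional stopping defeats fixed-sample bounds~\cite{robbins}. What we add is a choice of potential, parameter range and stopping time that makes the analysis of SSV elementary, together with the counterexample.

\section{The Verification Policy and Its Metrics}\label{sec:setting}

\paragraph{Stream and verifiers.}
In each round $t=1,\dots,T$, a response arrives with a weak score $w_t\in[0,1]$ and a hidden label $g_t\in\{0,1\}$, where $g_t=1$ means correct. Calling the strong verifier reveals $g_t$. No relation between scores and labels is assumed, and $(w_t,g_t)$ may depend on earlier rounds.

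\paragraph{The SSV policy.}
The inputs of~\cite[Algorithm~1]{ssv} are targets $\alpha,\beta\in(0,1)$, a step size $\eta>0$, initial thresholds $0\le\tau_R^1\le\tau_A^1\le1$, and exploration probabilities $q_A^t,q_R^t\in(0,1]$. Put $\qm:=\min_{t\le T}\min\{q_A^t,q_R^t\}$.\footnote{The exploration probabilities may also be chosen online, before each round's coin. All proofs then apply unchanged with $\qm$ any positive constant that bounds them from below.} In round $t$, the policy sets
\[
q_t:=\begin{cases}
q_A^t, & w_t>\tau_A^t,\\
q_R^t, & w_t<\tau_R^t,\\
1, & \text{otherwise},
\end{cases}
\]
and tosses a fresh coin $O_t\sim\mathrm{Bernoulli}(q_t)$. If $O_t=0$, it accepts in the first case, rejects in the second, and leaves both thresholds unchanged. If $O_t=1$, it calls the strong verifier, follows the verdict, and updates
\begin{align*}
\tau_A^{t+1}&:=\max\Big\{\tau_R^t,\ \tau_A^t+\frac{\eta}{q_t}\ind{g_t=0}\big(\ind{w_t>\tau_A^t}-\alpha\big)\Big\},\\
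\tau_R^{t+1}&:=\min\Big\{\tau_A^{t+1},\ \tau_R^t+\frac{\eta}{q_t}\ind{g_t=1}\big(\beta-\ind{w_t<\tau_R^t}\big)\Big\}.
\end{align*}

\paragraph{Performance metrics.}
A \emph{type-I mistake} is an acceptance with $g_t=0$, and a \emph{type-II mistake} is a rejection with $g_t=1$. Let $N_i(t)$ count the labels equal to $i$ in the first $t$ rounds, and define
\[
\ErrI(t):=\frac{\#\{\text{type-I mistakes up to }t\}}{N_0(t)},\qquad
\ErrII(t):=\frac{\#\{\text{type-II mistakes up to }t\}}{N_1(t)}.
\]
When a count is zero, the corresponding error rate and all slack terms are taken to be zero.

\section{A Single Potential and Its Guarantees}\label{sec:main}

Theorem~5.1 of~\cite{ssv} states that, with probability at least $1-\delta$ over the algorithm's coins, $\ErrI(T)\le\alpha+\Delta(N_0(T),\delta)$ and $\ErrII(T)\le\beta+\Delta(N_1(T),\delta)$, where
\begin{equation}\label{eq:old}
\Delta(N,\delta):=\frac{1}{\eta N}+\frac{2}{N\qm}+\sqrt{\frac{2\log(4/\delta)}{N\qm}}+\frac{\log(4/\delta)}{3N\qm}.
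\end{equation}
The proof there treats $N_0(T)$, and hence $N_1(T)=T-N_0(T)$, as a constant. We make this explicit.

\begin{theorem}[Error control at a fixed horizon]\label{thm:main}
Fix $T\ge1$ and $\delta\in(0,1)$. Run SSV on an arbitrary fixed stream or, more generally, on any stream for which $N_0(T)$ is nonrandom. With probability at least $1-\delta$,
\[
\ErrI(T)\le\alpha+\Delta_*\big(N_0(T),\delta\big)
\qquad\text{and}\qquad
\ErrII(T)\le\beta+\Delta_*\big(N_1(T),\delta\big),
\]
where
\[
\Delta_*(N,\delta):=\frac{1}{\eta N}+\sqrt{\frac{2\log(2/\delta)}{N\qm}}\ \le\ \Delta(N,\delta).
\]
\end{theorem}

The scores and the order of the labels may still react to the algorithm. By conditioning, the theorem also covers every random stream that is independent of the algorithm's coins.

\medskip
\noindent\emph{Interpretation.}
Think of each unit of the accept threshold as paying for $1/\eta$ mistakes. The proof shows that the exponential of a suitable multiple of
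\[
(\text{mistakes in excess of the budget})-(\text{threshold})/\eta
\]
does not grow in expectation. This one-round check absorbs the telescoping, unbiasedness and domination steps of~\cite{ssv}. Two observations remove the other steps altogether.

First, the budget can only be broken for the first time by a mistake, and at a mistake the threshold is below the score, hence below $1$. Its position at other times is irrelevant. This removes the boundedness lemma, and with it the second term of~\eqref{eq:old}.

Second, an error rate is at most $1$, so only deviations $\eps\le1-\alpha$ need a proof. In that range the importance weight enters the exponent through a number between $0$ and $\eps$. There the exponential lies below a suitable straight line, so only the \emph{mean} of the weight is needed. This removes the variance computation and Freedman's inequality, and with them the last term of~\eqref{eq:old}.

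\begin{center}
\fbox{\parbox{0.92\linewidth}{\textbf{Takeaway.} The threshold matters only when the policy errs, and large importance weights would cost extra only for deviations that an error rate cannot reach.}}
\end{center}

\section{Fully Adaptive Streams}\label{sec:adaptive}

The model of~\cite{ssv} lets the stream react to past verification outcomes, so $N_0(T)$ can be random. The proof there uses $N_0(T)/\qm$ as the variance bound in Freedman's inequality, which requires a bound fixed in advance. No other argument can close this gap.

\begin{proposition}[The original bound can fail for random counts]\label{prop:counter}
For all $\delta,\rho\in(0,1)$, there are inputs to SSV, a horizon $T$, and a stream depending only on past accept/reject decisions, such that
\[
\Pr\big[\ErrI(T)>\alpha+\Delta(N_0(T),\delta)\big]>\rho.
\]
\end{proposition}

The stream supplies incorrect responses until the algorithm has had a run of bad luck, and only correct ones afterwards. The construction is asymptotic, with very small $\qm$ and very large $T$, so it does not bear on the experiments in~\cite{ssv}. A correction of order $\log\log N$ under the square root restores the guarantee and makes it uniform in time.

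\begin{theorem}[Error control for every stream]\label{thm:adaptive}
Fix $T\ge1$ and $\delta\in(0,1)$, and run SSV on any stream. With probability at least $1-\delta$, simultaneously for all $t\le T$,
\[
\ErrI(t)\le\alpha+\Delta_{\mathrm{ad}}\big(N_0(t),\delta\big)
\qquad\text{and}\qquad
\ErrII(t)\le\beta+\Delta_{\mathrm{ad}}\big(N_1(t),\delta\big),
\]
where
\[
\Delta_{\mathrm{ad}}(N,\delta):=\frac{1}{\eta N}+\frac32\sqrt{\frac{\log\big(2k(k+1)/\delta\big)}{N\qm}},
\qquad k:=\lfloor\log_2N\rfloor+1.
\]
\end{theorem}

\section{Discussion and Future Work}

Error control for SSV follows from a one-round inequality and a stopping time. The argument never uses the ordering of the two thresholds, so it applies to any variant that keeps the coin $O_t$ and satisfies~\eqref{eq:update} and~\eqref{eq:mistake} below. Like the original theorem, it assumes a constant step size and does not bound the number of strong-verifier calls. We also leave open the exact range of parameters for which the slack~\eqref{eq:old} remains valid against every adaptive stream.

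\section*{Impact Statement}

This paper is theoretical. It makes an existing reliability guarantee easier to audit, and it identifies the version to use when future queries depend on past decisions.

\newpage
\appendix
\section{Proofs}\label{app:proofs}

\noindent\textbf{Proof of Theorem~\ref{thm:main}:}

\paragraph{Notation and setup.}
Write $q:=\qm$, $\tau_t:=\tau_A^t$ and $N_t:=N_0(t)$, and let $M_t$ count the type-I mistakes up to round $t$. Let $\mathbb{E}_t$ condition on everything before the coin $O_t$, including $w_t$ and $g_1,\dots,g_t$. By the definition of the policy, $\tau_1\ge0$, $\mathbb{E}_t[O_t]=q_t\ge q$, and
\begin{gather}
\tau_{t+1}\ \ge\ \tau_t+\eta\,\frac{O_t}{q_t}\,\ind{g_t=0}\big(\ind{w_t>\tau_t}-\alpha\big)\quad\text{in every round},\label{eq:update}\\
\tau_{t+1}=\tau_t<w_t\le1\quad\text{in a round with a type-I mistake}.\label{eq:mistake}
\end{gather}
The same facts hold for type-II mistakes with $(1-w_t,\,1-g_t,\,1-\tau_R^t,\,\beta)$ in place of $(w_t,g_t,\tau_t,\alpha)$. So it suffices to prove the type-I bound with failure probability $\delta/2$.

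\begin{claim}[Mistake budget]\label{cl:budget}
For every stream, every $\eps\in(0,1-\alpha]$ and every $c\ge0$,
\[
\Pr\Big[\,M_t-\big(\alpha+\tfrac{\eps}{2}\big)N_t>\tfrac1\eta+c\ \text{ for some }t\le T\,\Big]\ \le\ e^{-q\eps c}.
\]
\end{claim}

\begin{proof}
Put $\lambda:=q\eps$, $D_t:=M_t-(\alpha+\eps/2)N_t$, and
\[
\Phi_t:=\exp\big(\lambda\,(D_t-\tau_{t+1}/\eta)\big),\qquad\text{so that }\Phi_0\le1.
\]

\emph{One round.} We show that $\mathbb{E}_t[\Phi_t]\le\Phi_{t-1}$. If $g_t=1$, this holds because $D_t=D_{t-1}$ and $\tau_{t+1}\ge\tau_t$. If $g_t=0$, put
\[
x:=\ind{w_t>\tau_t}-\alpha,\qquad y:=x-\eps/2,\qquad s:=\lambda O_t/q_t\in[0,\eps].
\]
Then $D_t-D_{t-1}\le y$ by~\eqref{eq:mistake}, so~\eqref{eq:update} gives $\Phi_t\le\Phi_{t-1}\,e^{\lambda y}e^{-xs}$. On $[0,1-\alpha]$, the function $u\mapsto e^{-xu}$ has second derivative $x^2e^{-xu}\le1$: this is clear for $x=1-\alpha$, and for $x=-\alpha$ it is at most $\alpha e^{1-\alpha}\le1$. Hence
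\[
e^{-xs}\le1-xs+s^2/2\le1-ys.
\]
Since $\mathbb{E}_t[s]=\lambda$, we get $\mathbb{E}_t[\Phi_t]\le\Phi_{t-1}\,e^{\lambda y}(1-\lambda y)\le\Phi_{t-1}$.

\emph{Stop at a mistake.} Let $\sigma$ be the first round with $D_\sigma>1/\eta+c$, or $\infty$ if there is none. The event $\{\sigma\ge t\}$ is decided before round $t$, so iterating the one-round bound gives $\mathbb{E}[\Phi_{\min(\sigma,T)}]\le1$. Now $D_0=0$, and $D_t$ increases only at mistakes. So if $\sigma\le T$, round $\sigma$ is a mistake, $\tau_{\sigma+1}<1$ by~\eqref{eq:mistake}, and $\Phi_\sigma>e^{\lambda c}$. Markov's inequality gives $\Pr[\sigma\le T]\le e^{-\lambda c}$.
\end{proof}

\paragraph{Choose the parameters.}
Let $N:=N_0(T)$, which we may assume is positive, and $\eps:=\sqrt{2\log(2/\delta)/(Nq)}$. If $\eps>1-\alpha$, then $\ErrI(T)\le1<\alpha+\eps$. Otherwise apply the claim with $c:=\eps N/2$. Except with probability $e^{-q\eps^2N/2}=\delta/2$, we have $M_T\le(\alpha+\eps)N+1/\eta$. Dividing by $N$ proves the theorem.\qed

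\bigskip
\noindent\textbf{Proof of Proposition~\ref{prop:counter}:}

\paragraph{A stream on which SSV cycles.}
For an integer $m\ge2$, take
\[
\alpha=\beta=\tfrac12,\qquad \eta=q_A^t=q_R^t=\tfrac1m,\qquad \tau_R^1=\tau_A^1=0.
\]
First consider the infinite constant stream $(w_t,g_t)=(\frac1{2m},0)$, on which $\tau_R$ stays at $0$. While $\tau_A=0$, the policy wrongly accepts every response until it explores. This takes $G$ rounds, where $G$ is geometric with mean $m$, and produces $G-1$ mistakes. The exploration raises $\tau_A$ to $\frac12$. Each of the next $m$ rounds has $q_t=1$, makes no mistake, and lowers $\tau_A$ by $\frac1{2m}$. Then $\tau_A=0$ and the cycle restarts.

Let $G_1,G_2,\dots$ be the independent waiting times, $S_k:=(G_1+\dots+G_k)/m$, and $L:=\log(4/\delta)$. After $k$ cycles there have been $M=mS_k-k$ mistakes among $N=m(S_k+k)$ incorrect responses. Dividing by $m$, the violation $M-N/2>N\Delta(N,\delta)$ becomes
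\begin{equation}\label{eq:violation}
\frac{S_k-k}{2}-\frac km\ >\ 3+\frac L3+\sqrt{2L(S_k+k)}.
\end{equation}

\paragraph{A violation is likely.}
Realize the waiting times for all $m$ at once as $G_i=\lceil\xi_i/\log\frac{m}{m-1}\rceil$, where the $\xi_i$ are independent exponential variables of mean $1$. For each $k$, we then have $S_k\to\Gamma_k:=\xi_1+\dots+\xi_k$ as $m\to\infty$.

The law of the iterated logarithm~\cite{lil} states that the partial sums $Z_k$ of i.i.d.\ variables with mean $0$ and variance $1$ satisfy $\limsup_kZ_k/\sqrt{2k\log\log k}=1$ almost surely. Apply it to $Z_k=\Gamma_k-k$. Since also $\Gamma_k/k\to1$, almost surely some $k$ satisfies
\[
\frac{\Gamma_k-k}{2}\ >\ 3+\frac L3+\sqrt{2L(\Gamma_k+k)}.
\]
For that $k$, inequality~\eqref{eq:violation} holds for all large $m$. By Fatou's lemma, the probability that a violation ever occurs tends to $1$ as $m\to\infty$. Fix $m$ for which it exceeds $\rho$, and then fix $T$ for which the probability of a violation by round $T$ exceeds $\rho$.

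\paragraph{Freeze the violation.}
Modify the stream so that it supplies only correct responses after the first round $t$ with $\ErrI(t)>\alpha+\Delta(N_0(t),\delta)$. This round can be recognized from past decisions, because until then the mistakes are exactly the acceptances. Afterwards neither $N_0$ nor $\ErrI$ changes, so the violation persists to round $T$.\qed

\bigskip
\noindent\textbf{Proof of Theorem~\ref{thm:adaptive}:}

\medskip\noindent
As before, it suffices to prove the type-I bound with failure probability $\delta/2$. For $k\ge1$, put
\[
\ell_k:=\log\frac{2k(k+1)}{\delta},\qquad \eps_k:=\sqrt{\frac{2\ell_k}{2^kq}},\qquad c_k:=2^{k-1}\eps_k.
\]
Apply Claim~\ref{cl:budget} with $(\eps_k,c_k)$ for every $k$ such that $\eps_k\le1-\alpha$. The total failure probability is at most $\sum_{k\ge1}e^{-\ell_k}=\delta/2$. Suppose that no failure occurs, and take any $t\le T$ with $N:=N_0(t)\ge1$. Let $k:=\lfloor\log_2N\rfloor+1$ and $r:=2^k/N\in(1,2]$. Then
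\[
\ErrI(t)-\alpha-\frac1{\eta N}\ \le\ \frac{1+r}{2}\,\eps_k
\ =\ \frac{1+r}{\sqrt{2r}}\sqrt{\frac{\ell_k}{Nq}}
\ \le\ \frac32\sqrt{\frac{\ell_k}{Nq}}.
\]
The first inequality comes from the claim if $\eps_k\le1-\alpha$, and from $\ErrI(t)\le1$ otherwise.\qed

\end{document}
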